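# Equitable Multi-Task Learning at Almost Every Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared model that serves several users online should match, in each round of $m$ slots, the $\alpha$-fairness of the best model for that round. For a prescribed $m$ this is impossible in the worst case, and existing guarantees restrict the utilities, weaken the benchmark, or accept a constant-factor loss. This paper shows that the obstruction is confined to few time scales. On every stream of concave utilities, a primal–dual learner with one weighted gradient per slot has round-average fairness regret at most $\epsilon$ for all round lengths outside $O(\epsilon^{-1}\log\epsilon^{-1})$ octaves. This count does not depend on the length of the stream, the number of users or the model dimension. A random round length below $M$ gives regret $O(\log\log M/\log M)$, and a random schedule of growing rounds gives zero regret almost surely. A matching lower bound shows that both the count and the rate are optimal among guarantees that are uniform in the number of users.

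**Index Terms:** Multi-Task Learning, Fairness, Online Convex Optimization.

## I. Introduction

**Motivation.** An edge server that trains one model for many users must decide over what period their performance is to be balanced. Balancing every slot wastes opportunities, while balancing only over the lifetime of the system can neglect a user for a long time. Raptis, Aslan and Iosifidis [1] therefore proposed to account for fairness over rounds of $m$ slots, and to compare the learner with the fairest model of each round. Their OWO-FMTL algorithm is meant to make this *round-average fairness regret* vanish on arbitrary sequences of tasks.

Their proof, however, discards a residual term by invoking the restrictions on the environment of [2]. Some such step is unavoidable: with two or more users, no policy has worst-case fairness regret that vanishes with the length of the round [2, Th. 1]. This appears to rule out equity without assumptions on the users' data.

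The counterexample is tailored to the length of the round, and that length is something an operator can choose. *This work asks at how many round lengths one stream can be hard, and answers the question up to constant factors.*

**Related Work.** The impossibility is related to those for sample-path constraints [3] and adversarial knapsacks [4]. There are three established ways around it. The first restricts the input, to stochastic arrivals [5] or to perturbations that are sparse or cancel over short periods [1], [2]. The second settles for a constant fraction of the benchmark, as in [6] for $\alpha<1$. The third weakens the benchmark, which must balance over windows much shorter than the learner's [7]–[9]. We keep arbitrary utilities and the full benchmark, and we evaluate the learner and the benchmark on the same rounds.

Our upper bound builds on two earlier ideas. One is that slowly moving dual variables compete with short-window plans [7]–[9]. The other is that every bounded sequence is regular at most scales [10], [11]. The closest work here is by Qiao and Valiant [12]. They telescope a monotone potential across scales to obtain excess risk $O(\log\log n/\log n)$ for a fixed finite class, when the learner is scored by an additive loss on one window of its choice. We use the same telescoping, with a potential built from the dual of the fairness problem. Their lower bound uses instances with constant risk on many scales. Our upper bound excludes such instances for fairness, so our lower bound needs a different mechanism.

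**Contributions.** *(i)* We prove that every stream is $\epsilon$-hard at only $O(\epsilon^{-1}\log\epsilon^{-1})$ octaves of round lengths, and extend this to max-min fairness and other concave metrics. *(ii)* We show that OWO-FMTL has vanishing regret without any restriction on how the utilities vary, both with random round lengths and, for long fixed rounds, along a subsequence of horizons. *(iii)* We prove a matching lower bound for all learners, in which one stream is hard at *every* round length up to $M$.

## II. System Model and Problem Statement

**Model.** There are $K$ users and a compact convex set of models $\Theta\subset\mathbb R^d$ with diameter at most $D$. In slot $s$ the learner selects $\theta_s\in\Theta$, and then the utility function $u_s:\Theta\to[u_{\min},u_{\max}]^K$ is revealed. Its coordinates are continuous and concave, and $0<u_{\min}<u_{\max}$.

Fix $\alpha>0$ and define $f$ by $f'(y)=y^{-\alpha}$ and $f(u_{\min})=0$. We use the per-user $\alpha$-fairness $F(y)=\frac1K\sum_k f(y_k)$. User weights lie in $\mathcal W=[u_{\max}^{-\alpha},u_{\min}^{-\alpha}]^K$. As in [1], we bound the aggregated gradient: for every $w\in\mathcal W$, the function $\frac1K w^\top u_s$ has at each point a supergradient of norm at most $G$, which the learner can compute.

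A stream $u_1,u_2,\dots$ with these properties is *admissible*. The stream is fixed in advance. It may be designed against the learner's algorithm, but it does not depend on the selected round length or on the learner's random choices.

**Problem Statement.** Given $m\le N$, cut the first $N$ slots into $T=\lfloor N/m\rfloor$ rounds $I_1,\dots,I_T$ of length $m$ and a remainder. The regret in round $I$ is

$$\rho(I)=\max_{\theta\in\Theta}F\Big(\frac1m\sum_{s\in I}u_s(\theta)\Big)-F\Big(\frac1m\sum_{s\in I}u_s(\theta_s)\Big).$$

We consider

$$\mathcal R(m)=\frac1T\sum_{t=1}^T\rho(I_t),\qquad \mathcal R^+(m)=\frac1T\sum_{t=1}^T\max\{\rho(I_t),0\}.$$

The first is the metric of [1], divided by $K$. The second does not let good rounds compensate for unfair ones. Our upper bounds hold for $\mathcal R^+$ and our lower bound holds for $\mathcal R$.

*Octave* $j$ is the set of round lengths $2^j\le m<2^{j+1}$. Logarithms written $\log$ are binary. The constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha,u_{\min},u_{\max},G,D$ and the step constant $\eta_0$ introduced below.

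## III. Fair Learning Across Time Scales

**Problem Transformation.** Following [1], [2], let $f^\star(w)=\max_{y>0}\{f(y)-wy\}$ and

$$\Psi_s(w,\theta)=\frac1K\sum_k\big[f^\star(w_k)+w_ku_{sk}(\theta)\big].$$

By conjugacy, any models $(\theta_s)_{s\in I}$ satisfy

$$\min_{w\in\mathcal W}\sum_{s\in I}\Psi_s(w,\theta_s)=|I|\,F\Big(\frac1{|I|}\sum_{s\in I}u_s(\theta_s)\Big).\tag{1}$$

Set $U=u_{\max}-u_{\min}$, $\Delta=Uu_{\min}^{-\alpha}$, $\sigma=u_{\min}^{1+\alpha}/\alpha$ and $\Lambda=U^2/\sigma$. The maximizer in $f^\star(w_k)$ is $y=w_k^{-1/\alpha}\in[u_{\min},u_{\max}]$. Hence each summand of $\Psi_s$ equals $f(y)+w_k(u_{sk}-y)\in[0,\Delta]$. As a function of $w_k$, it is $\sigma$-strongly convex and has derivative $u_{sk}-y\in[-U,U]$. In particular,

$$0\le\Psi_s\le\Delta,\qquad|\Psi_s(w,\theta)-\Psi_s(w',\theta)|\le U\|w-w'\|_\infty.\tag{2}$$

**Primal-Dual Algorithm.** Algorithm 1 is the inner loop of OWO-FMTL. We use positive weights, and we take the dual step that the strongly convex regret bound requires, indexed by the slot within the round. Initial points are arbitrary, so the results cover the outer loop of [1] and any other.

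> **Algorithm 1** (round length $m$, step $\eta$)
>
> 1. Start each round from any model in $\Theta$ and any weights in $\mathcal W$.
> 2. In slot $s$, the $i$-th of its round, play $\theta_s$. Receive $u_s(\theta_s)$ and a supergradient $g_s$ of $\frac1Kw_s^\top u_s$ at $\theta_s$, with $\|g_s\|\le G$.
> 3. Set $\theta_{s+1}=\Pi_\Theta(\theta_s+\eta g_s)$.
> 4. Set $w_{s+1}=\Pi_{\mathcal W}\big(w_s-\frac1{\sigma i}\big(u_s(\theta_s)-w_s^{-1/\alpha}\big)\big)$, with the power taken coordinatewise.

We use two standard bounds for online gradient methods [13]. For every $\theta\in\Theta$ and every interval $J$ inside a round,

$$\sum_{s\in J}\big[\Psi_s(w_s,\theta)-\Psi_s(w_s,\theta_s)\big]\le\frac{D^2}{2\eta}+\frac{\eta G^2|J|}{2}.\tag{3}$$

For every round $I$, the strongly convex bound applied to each coordinate gives

$$\sum_{s\in I}\Psi_s(w_s,\theta_s)-\min_{w\in\mathcal W}\sum_{s\in I}\Psi_s(w,\theta_s)\le\frac\Lambda2(1+\ln m).\tag{4}$$

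**Fairness Profile.** Let $\mathcal D_j$ be the partition of $\{1,\dots,N\}$ into consecutive *blocks* of $2^j$ slots, where the last may be shorter. Fix a base level $\ell\ge0$, and call the members of $\mathcal D_\ell$ *base blocks*. For a slot $s$ in base block $J$ and a set of slots $S$, define

$$\phi^\ell_s(w)=\max_{\theta\in\Theta}\frac1{|J|}\sum_{s'\in J}\Psi_{s'}(w,\theta),\qquad \Phi^\ell(S)=\min_{w\in\mathcal W}\sum_{s\in S}\phi^\ell_s(w).$$

The *profile* of the stream is

$$V^\ell_j=\frac1N\sum_{J\in\mathcal D_j}\Phi^\ell(J).$$

Informally, for $j\ge\ell$ it is the fairness reached by a clairvoyant that changes its model once per base block and is evaluated over windows of $2^j$ slots.

The function $\Phi^\ell$ is superadditive on disjoint sets, and $0\le\Phi^\ell(S)\le\Delta|S|$. Therefore

$$0\le V^\ell_0\le V^\ell_1\le\dots\le\Delta,\qquad\sum_{j\ge r}\big(V^\ell_{j+r}-V^\ell_{j-r}\big)\le2r\Delta\quad(r\ge1).\tag{5}$$

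**Performance Analysis.** Let $\widehat{\mathcal R}_j$ be the supremum of $\mathcal R^+(m)$ for Algorithm 1, over all $m\le N$ in octave $j$ and all initial points. Our first result shows that large regret requires the profile to rise near the scale of the round. All proofs are in the appendix.

**Theorem 1.** *Let $r\ge1$, $\ell\ge0$ and $j\ge\ell+r$ be integers, and let $m\le N$ lie in octave $j$. On every admissible stream, Algorithm 1 satisfies*

$$\mathcal R^+(m)\le2\big(V^\ell_{j+r}-V^\ell_{j-r}\big)+(11\Delta+3\Lambda)\,r2^{-r}+\frac{D^2}{\eta2^{\ell+1}}+\frac{\eta G^2}{2}.$$

By (5), the profile has a fixed budget to spend over all scales. This gives the main guarantee.

**Theorem 2.** *The following hold on every admissible stream.*

*(a) Let $0<\epsilon\le1/2$ and $\eta=\epsilon/(4G^2)$. For every $N$, at most $C\epsilon^{-1}\log(1/\epsilon)$ octaves have $\widehat{\mathcal R}_j>\epsilon$.*

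*In (b)–(d), let $\eta=\eta_0/\sqrt m$ for a constant $\eta_0>0$, as in [1].*

*(b) Let $L\ge2$ be an integer and $N\ge M=2^L$. If $j$ is uniform on the integers in $[2L/3,L]$, then*

$$\mathbb E\,\widehat{\mathcal R}_j\le C\,\frac{\log\log M}{\log M}.$$

*In particular, this bounds the expected regret with $m=2^j$.*

*(c) If the stream is infinite, then $\lim_{m\to\infty}\liminf_{T\to\infty}\mathcal R^+(m)=0$.*

*(d) Cut an infinite stream into segments, the $q$-th of length $2^{L_q}$ with $L_q=\lfloor\log q\rfloor+2$. Independently for each segment, draw the round length as in (b) with $L=L_q$. Then the average of $\max\{\rho(I),0\}$ over completed rounds, weighted by their lengths, tends to zero almost surely.*

Parts (c) and (d) are two valid forms of the assumption-free zero regret sought in [1]. Part (c) uses no randomization. The schedule in (d) does not look at the data. Throughout, the learner uses one weighted gradient and $K$ scalar utilities per slot, and it never computes the profile.

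**Other Fairness Metrics.** The argument does not depend on the form of $F$.

**Corollary 1.** *Let $F:\mathbb R^K\to\mathbb R$ be concave, nondecreasing and $1$-Lipschitz in $\|\cdot\|_\infty$, for example $F(y)=\min_ky_k$. Let $G$ bound the supergradients of $w^\top u_s$ for $w\ge0$ with $\|w\|_1\le1$. With exponentiated-gradient weight updates, Theorem 2(a) holds with at most $C\epsilon^{-1}\log\big(\epsilon^{-1}\log(2K)\big)$ exceptional octaves.*

## IV. Performance Limits

The slow rate in Theorem 2(b) is inherent, and so is its $\log\log M$ factor. In the next theorem, a *learner* is any family of randomized online algorithms, one for each $m$, that observe all past utility functions in full.

**Theorem 3.** *There are constants $c>0$ and $M_0$ with the following property. For all $M\ge M_0$ and $K\ge2$ there is a domain $\Theta$ of dimension at most $K$ such that, for every learner, some admissible stream of affine utilities has*

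$$\mathbb E\,\mathcal R(m)\ge c\,\frac{\log\min\{K,\log M\}}{\log M}\qquad\text{simultaneously for all }m\le M.$$

Thus, over all ways of drawing a round length $m\le M$ and learning with it, the minimax regret is

$$\Theta\Big(\frac{\log\log M}{\log M}\Big)$$

as soon as $K\ge(\log M)^{a}$ for a fixed $a>0$. Algorithm 1 attains it. Taking $\log M$ of order $\epsilon^{-1}\log\epsilon^{-1}$ shows that Theorem 2(a) is optimal too. For every $K\ge2$, the bounds are within a factor $O(\log\log M)$ of each other.

The basic device of the proof is a *loan*. It shifts utility between users for $\tau$ slots, shifts it back in the next $\tau$ slots, and pays a small interest $\gamma$. The hindsight model takes loans in the rounds where they are all repaid. But about once in $B\tau$ slots the supply stops, possibly in the middle of a loan. When $\gamma$ is of order $B^{-2}$, this risk deters an online learner at all round lengths well inside $[\tau,B\tau]$. The result is regret of order $\gamma$ on about $\log(1/\gamma)$ octaves.

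We stack about $1/\gamma$ such devices at consecutive scales. The loans act in orthogonal directions, so that one cannot repair another. Additional *clock* users make the safe, finer-scale loans unprofitable.

## V. Conclusions and Future Work

Fairness regret cannot vanish on all streams at a prescribed time scale, but on each stream it is small at almost every time scale. An existing lightweight algorithm achieves this at the optimal rate that is uniform in the number of users.

The guarantees require concave utilities and a stream that does not react to the round length. They also do not exploit task similarity. For a fixed number of users, we have not determined whether the $\log\log M$ factor is necessary.

## Appendix

**Proof of Th. 1.** We drop the superscript $\ell$. Put $h=2^{j-r}$ and $\delta=D^2/(\eta2^{\ell+1})+\eta G^2/2$. For an interval $I$, let $\mathcal J(I)$ be the set of blocks of $\mathcal D_{j-r}$ that have full length $h$ and lie in $I$. By superadditivity,

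$$\Gamma(I):=\Phi(I)-\sum_{J\in\mathcal J(I)}\Phi(J)\ge0.$$

*One round.* Let $I$ be a round, and list $\mathcal J(I)$ in order as $J_0,\dots,J_q$. Then $q<2^{r+1}$. These blocks are unions of base blocks, and they miss fewer than $2h$ slots of $I$.

Let $w$ attain $\Phi(I)$. On a base block, the sum of $\Psi_s(w,\theta)$ is at most the sum of $\phi_s(w)$. Hence (1) and (2) give, for every $\theta$,

$$mF\Big(\frac1m\sum_{s\in I}u_s(\theta)\Big)\le\sum_{s\in I}\Psi_s(w,\theta)\le\Phi(I)+2h\Delta.\tag{6}$$

Now fix $p\ge1$, and let $\hat w$ be the weight vector in the first slot of $J_p$. At least $ph$ slots of the round precede $J_p$. So each dual step within $J_p$ moves each weight by at most $U/(\sigma ph)$. By (2),

$$|\Psi_s(w_s,\theta)-\Psi_s(\hat w,\theta)|\le\Lambda/p\qquad(s\in J_p,\ \theta\in\Theta).\tag{7}$$

On each base block in $J_p$, apply (3) with the model that attains $\phi_s(\hat w)$, and then apply (7). This yields

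$$\sum_{s\in J_p}\Psi_s(w_s,\theta_s)\ge\sum_{s\in J_p}\phi_s(\hat w)-\frac{h\Lambda}{p}-h\delta\ge\Phi(J_p)-\frac{h\Lambda}{p}-h\delta.$$

Sum over $p\ge1$, using $\sum_{p\le q}1/p\le r+1$, $\Psi_s\ge0$ and $\Phi(J_0)\le h\Delta$. With (1) and (4), we obtain

$$mF\Big(\frac1m\sum_{s\in I}u_s(\theta_s)\Big)\ge\sum_{p=0}^q\Phi(J_p)-h\Delta-m\delta-h\Lambda(r+1)-\frac\Lambda2(1+\ln m).$$

Since $h/m\le2^{-r}$ and $m\ge2^r$, the last two terms total at most $3\Lambda r2^{-r}m$. Combining with (6),

$$\rho(I)\le\frac{\Gamma(I)}m+3\Delta2^{-r}+3\Lambda r2^{-r}+\delta.\tag{8}$$

The right side is nonnegative, so it also bounds $\max\{\rho(I),0\}$.

*All rounds.* Let $I_{T+1}$ be the possibly empty remainder. Fewer than $N/2^{j+r}$ of the intervals $I_t$ cross a boundary of $\mathcal D_{j+r}$, and each of these has $\Phi(I_t)\le m\Delta$. Superadditivity applies to the others, so

$$\sum_{t\le T+1}\Phi(I_t)\le N\big(V_{j+r}+2\Delta2^{-r}\big).$$

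At most $T+1$ blocks of $\mathcal D_{j-r}$ belong to no $\mathcal J(I_t)$: those cut by the end of a round, and the last one. Since $(T+1)h\le2N2^{-r}$,

$$\sum_{t\le T+1}\ \sum_{J\in\mathcal J(I_t)}\Phi(J)\ge N\big(V_{j-r}-2\Delta2^{-r}\big).$$

Thus $\sum_{t\le T}\Gamma(I_t)\le N(V_{j+r}-V_{j-r}+4\Delta2^{-r})$. Averaging (8) over rounds and using $N\le2Tm$ completes the proof. ∎

**Proof of Th. 2.** Write $C_0=11\Delta+3\Lambda$.

*(a)* Take the least $\ell\ge0$ with $2^\ell\ge16G^2D^2/\epsilon^2$, and the least $r\ge1$ with $C_0r2^{-r}\le\epsilon/4$. Both are $O(\log(1/\epsilon))$. The last three terms in Theorem 1 total at most $\epsilon/2$. An exceptional octave $j\ge\ell+r$ therefore has $V^\ell_{j+r}-V^\ell_{j-r}>\epsilon/4$. By (5), there are at most $\ell+r+8r\Delta/\epsilon$ exceptional octaves.

*(b)* Since $\widehat{\mathcal R}_j\le\Delta$, we may assume that $L$ is large. Take $\ell=\lceil7L/12\rceil$ and $r=\lceil\log L\rceil$, so that $\ell+r\le2L/3$. For every $m$ in the relevant octaves, the two terms involving $\eta$ are $O(2^{-L/12})$, and $r2^{-r}\le r/L$. By (5), the first term of Theorem 1 averages to $O(r/L)$ over these octaves.

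*(c)* Fix $\epsilon>0$ and a finite $(\epsilon/U)$-net $\mathcal N$ of $\mathcal W$ in $\|\cdot\|_\infty$. Put

$$Z^\ell=\frac1N\sum_{w\in\mathcal N}\sum_{s\le N}\phi^\ell_s(w).$$

Let $\ell\le\ell'\le i$ and $J\in\mathcal D_i$. The function $E_J(w)=\sum_{s\in J}[\phi_s^\ell(w)-\phi_s^{\ell'}(w)]$ is nonnegative, because finer base blocks allow more choices of models. Evaluating at the net point nearest to the minimizer for $\Phi^{\ell'}(J)$ and using (2) gives

$$0\le\Phi^\ell(J)-\Phi^{\ell'}(J)\le\epsilon|J|+\sum_{w\in\mathcal N}E_J(w).$$

Hence $0\le V_i^\ell-V_i^{\ell'}\le\epsilon+Z^\ell-Z^{\ell'}$, and $Z^\ell$ is nonincreasing in $\ell$.

Fix $\ell$ and $r$. For large $j$, apply Theorem 1 with base level $\ell'=\lfloor3j/4\rfloor$. Uniformly in $N$ and in $m$ in octave $j$,

$$\mathcal R^+(m)\le2\big(V^\ell_{j+r}-V^\ell_{j-r}+\epsilon+Z^\ell-Z^{\ell'}\big)+C_0r2^{-r}+O(2^{-j/4}).$$

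By diagonalization, choose a sequence of values of $N$ along which every $V_i^\ell$ and every $Z^\ell$ converges. Denote the limits by $v_i^\ell$ and $z^\ell$. They are bounded, and monotone in $i$ and in $\ell$ respectively. Therefore

$$\limsup_{m\to\infty}\liminf_{T\to\infty}\mathcal R^+(m)\le2\big(\epsilon+z^\ell-\inf_{\ell'}z^{\ell'}\big)+C_0r2^{-r}.$$

Let $\ell,r\to\infty$ and then $\epsilon\to0$.

*(d)* Let $X_q$ be the value of $\widehat{\mathcal R}_j$ for segment $q$ at its random octave. It depends only on that segment and its draw. So the $X_q$ are independent and lie in $[0,\Delta]$, and $\mathbb EX_q\to0$ by (b).

Segment $q$ has length $M_q=\Theta(q)$, so $\sum_q M_q^2/(\sum_{i\le q}M_i)^2<\infty$. Kolmogorov's strong law gives $\sum_{i\le q}M_iX_i/\sum_{i\le q}M_i\to0$ almost surely. The unfinished segment contributes $O(1/q)$. ∎

**Proof of Cor. 1.** Normalize $F(u_{\min}\mathbf 1)=0$. Take $\mathcal W=\{w\ge0:\|w\|_1\le1\}$ and

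$$\Psi_s(w,\theta)=\max_{y\in[u_{\min},u_{\max}]^K}\big\{F(y)+w^\top(u_s(\theta)-y)\big\}.$$

The supergradients of $F$ lie in $\mathcal W$, so (1) holds. Also $0\le\Psi_s\le2U$, and $\Psi_s$ is convex in $w$ with subgradients bounded by $U$ in $\|\cdot\|_\infty$. The model update uses supergradients of $w_s^\top u_s$, so (3) holds.

View $\mathcal W$ as a simplex with $K+1$ vertices. In each round, run exponentiated gradient from the uniform point with step $2^{r/2}/(Um)$. Its regret per slot is at most $U(\ln(K+1)+1)2^{-r/2}$ when $m\ge2^r$ [13], which replaces (4).

Over $h\le m2^{-r}$ slots, each weight changes by a factor within $\exp(\pm2\cdot2^{-r/2})$. So the weights move by at most $4\cdot2^{-r/2}$ in $\|\cdot\|_1$, and the right side of (7) becomes $4U2^{-r/2}$.

Theorem 1 follows with $\Delta=2U$, and with $3\Lambda r2^{-r}$ replaced by $U(\ln(K+1)+5)2^{-r/2}$. Repeat the proof of Theorem 2(a) with $r=O(\log(\epsilon^{-1}\log(2K)))$. ∎

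**Proof of Th. 3.** Put $L=\lceil\log M\rceil$. We first construct a random stream that is hard in expectation, and then fix one realization. A bar denotes an average over the slots of a round. In Steps 1–4, probabilities and expectations also average over a uniformly chosen round.

*Step 0: Normalization.* Let $u_0=(u_{\min}+u_{\max})/2$. All utilities will have the form $u_0+\kappa y$ with $|y|\le2$. Define

$$\psi(y)=\frac{f(u_0+\kappa y)-f(u_0)}{\kappa f'(u_0)}.$$

Fix a constant $\kappa>0$ small enough that the utilities stay in $[u_{\min},u_{\max}]$ and $4\kappa u_{\min}^{-\alpha}\le GD$. By decreasing it, we also ensure that on $[-2,2]$ we have $\psi'\ge1/2$ and $\mu\le-\psi''\le2\mu$ for some $\mu\in(0,1]$.

A *pair* of users with signals $x\in[0,1]$ and $z\in[-1,1]$ has $y=x+z$ and $y=x-z$. Its score in a round is $P(\bar x,\bar z)$, where $P(x,z)=\frac12[\psi(x+z)+\psi(x-z)]$. By Taylor's theorem,

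$$\psi(x)-\mu z^2\le P(x,z)\le\psi(x)-\frac\mu2z^2,\qquad \frac x2\le\psi(x)\le x.\tag{9}$$

If a construction uses $K'\le K$ users, we copy each of them $\lfloor K/K'\rfloor$ times and give the rest the constant utility $u_0$. Regret in $F$ is then regret in the average score times a factor that lies between two positive constants. We may therefore work with scores.

We use two elementary facts.

- If the slots are grouped into intervals of length $\tau$, at most a fraction $m/\tau$ of the rounds meet more than one interval.
- If affine utilities do not change during a round, its regret is nonnegative. The average of the learner's models gives the same average utilities.

*Step 1: The loan signal.* Let $\tau\ge1$ be an integer and $B=2^r\ge8$. Group the slots into *cells* of length $\tau$, and the cells into *frames* of $B$ cells. Generate a signal $\zeta$, constant on cells, independently in each frame as follows.

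1. Fill the cells with the periodic pattern $(1,-1,0,0,0,0,0,0)$, using a uniform cyclic shift and a uniform sign.
2. Draw a cutoff. It equals $B$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,B\}$.
3. Set $\zeta=0$ in all cells after the cutoff.

Call a round *settled* if $\bar\zeta=0$ and $\overline{|\zeta|}\ge1/8$.

**Lemma 1.** *Let $\tau\le m<B\tau$, $\omega=\tau/m+m/(B\tau)$ and $0<\gamma\le\mu/B^2$. Suppose that $a_s\in[0,1]$ depends only on $\zeta_1,\dots,\zeta_{s-1}$ and on randomness independent of $\zeta$. Then*

$$\Pr[\text{settled}]\ge\frac14-2\omega,\qquad \mathbb E\Big[\gamma\,\overline{a|\zeta|}-\frac\mu2\big(\overline{a\zeta}\big)^2\Big]\le13\gamma\omega.$$

*Proof.* The first claim is trivial if $m<8\tau$. Otherwise, consider a round inside a frame. With probability at least $1/4$, the cutoff is $B$ and the first and last slots of the round lie in zero cells. Then $\bar\zeta=0$ and $\overline{|\zeta|}\ge2\tau\lfloor m/(8\tau)\rfloor/m\ge1/8$. At most a fraction $\omega$ of the rounds cross a frame boundary, which proves the claim.

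For the second claim, fix a round inside a frame, and condition on everything except the cutoff of that frame. Consider the run in which the cutoff is $B$. For each of the at most $3m/\tau$ cells $i$ that meet the round, let $S_i$ be the sum of $a_s\zeta_s/m$ over the slots of the round up to the end of cell $i$.

A run with any other cutoff agrees with this one up to its cutoff, and afterwards has $\zeta=0$ in the frame. Since $a_s\ge0$ and $\zeta$ is constant on cells, every run satisfies

$$\overline{a|\zeta|}\le\sum_i|S_i-S_{i-1}|\le2\sum_i|S_i|,$$

where the partial sum before the first cell is zero. When the cutoff is $i$, which has probability at least $1/(2B)$, we have $\overline{a\zeta}=S_i$. The conditional expectation is thus at most

$$\sum_i\Big(2\gamma|S_i|-\frac{\mu}{4B}S_i^2\Big)\le\frac{3m}\tau\cdot\frac{4\gamma^2B}{\mu}\le12\gamma\omega.$$

Rounds that cross a frame boundary add at most $\gamma\omega$. ∎

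For fixed $m$, the sum of $\omega$ over the powers of two $\tau$ with $\tau\le m<B\tau$ is at most $4$.

*Step 2: Two users.* Let $r$ be a large constant and $\gamma=\mu/B^2$. The model is $a\in[0,1]$, and there is one pair, with $(x,z)=(\gamma a|\zeta_s|,a\zeta_s)$. Draw $\tau=2^\nu$ with $\nu$ uniform on $\{0,\dots,L\}$.

The learner's score is at most $\gamma$ and the benchmark's is at least $0$. So the regret is always at least $-\gamma$. For $B\le m\le M$ there are three cases.

- **$m<\tau$.** Only rounds that cross a cell boundary can have negative regret. The expected regret is at least $-\gamma m/\tau$.
- **$\tau\le m<B\tau$.** This holds for exactly $r$ values of $\nu$. The benchmark can take $a=1$ in settled rounds, scoring at least $\gamma/16$, and $a=0$ in the others. By (9) and Lemma 1, the expected regret is at least $\gamma(1/64-14\omega)$.
- **$B\tau\le m$.** The learner scores at most $\psi(\gamma\overline{|\zeta|})$, and $a=1$ scores at least this minus $\mu\bar\zeta^2$. The round meets at most $3m/(B\tau)$ frames. Their contributions to $\sum_s\zeta_s$ are independent, symmetric and at most $\tau$ in absolute value. Hence $\mu\,\mathbb E\bar\zeta^2\le3\gamma B\tau/m$.

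Summing over $\nu$ gives at least $\gamma(r/64-64)$. For a large constant $r$, the expected regret is therefore at least $c/L$.

*Step 3: Many users.* Let $n$ be a large power of two with $4n\le K$, and let $H$ be an $n\times n$ Hadamard matrix. Set

$$r=\lfloor\tfrac12\log n\rfloor+3,\qquad B=2^r,\qquad\beta=\frac\mu{64},\qquad\gamma=\frac\beta{2n}.$$

Then $\gamma\le\mu/B^2$. Draw $\nu$ uniformly from $\{-nr,\dots,L\}$, and give *level* $e\in\{1,\dots,n\}$ the cell length $\tau_e=2^\nu B^e$.

If $\tau_e\ge1$, let $\xi_e$ alternate between $+1$ and $-1$ on the cells of level $e$. Let $\zeta_e$ be an independent loan signal with that cell length, except that $\zeta_n=0$. If $\tau_e<1$, set $\xi_e=\zeta_e=0$.

A model consists of vectors $A,a\in\mathbb R^n$ with

$$1\ge A_1\ge\dots\ge A_n\ge A_{n+1}:=0,\qquad0\le a_e\le A_e-A_{e+1}.$$

There are $n$ clock pairs and $n$ loan pairs, with signals

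$$\text{clock }e:\ \big(\beta A_e,\ \xi_eA_e\big),\qquad\text{loan }k:\ \Big(\gamma\sum_ea_e|\zeta_e|,\ \sum_eH_{ke}a_e\zeta_e\Big).$$

Let $\Sigma$ be the sum of the $2n$ scores, divided by $n$.

Fix $\nu$ and $m$, and let $j$ be the number of levels with $\tau_e\le m$. For a round, let $\chi$ count the levels $e>j$ for which it crosses a cell boundary. Then $\mathbb E\chi\le2m/\tau_{j+1}$ if $j<n$, and $\chi=0$ if $j=n$.

Let $A^\star$ maximize $P(\beta A,A)$ over $A\in[0,1]$, with maximum $p^\star\ge0$. By (9), $0\le\beta A^\star-\mu(A^\star)^2/2$, so $A^\star\le1/32$. Define the baseline

$$\Sigma_j=\frac{j\psi(\beta)+(n-j)p^\star}{n}.$$

*The learner.* By (9) and $H^\top H=nI$, the loan pairs contribute at most $\sum_eY_e$ to $\Sigma$, where

$$Y_e=\gamma\,\overline{a_e|\zeta_e|}-\frac\mu2\big(\overline{a_e\zeta_e}\big)^2\le\gamma.$$

Every clock pair scores at most $\psi(\beta)$. We sharpen these bounds in two places.

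- If $j\ge1$, clock $j$ scores at most $\psi(\beta)-\frac\beta2(1-\bar A_j)$. This loses $\gamma(1-\bar A_j)$ in $\Sigma$, which offsets $\sum_{e<j}Y_e\le\gamma\sum_{e<j}\bar a_e\le\gamma(1-\bar A_j)$.
- If $e>j$ and the round lies in one cell of level $e$, then $\xi_e$ and $\zeta_e$ are constant on it. So clock $e$ scores at most $p^\star$, and $Y_e\le\gamma^2/(2\mu)=\gamma/(256n)$. A crossing raises the contribution of level $e$ by at most $\beta/n+\gamma=3\gamma$.

With $Y_0=0$, we conclude that

$$\Sigma\le\Sigma_j+Y_j+\frac{n-j}{n}\cdot\frac\gamma{256}+3\gamma\chi.\tag{10}$$

*The benchmark.* Take $A_e=1$ for $e\le j$ and $A_e=A^\star$ for $e>j$. Take $a=0$, except that $a_j=1/2$ when $1\le j<n$ and the round is settled for $\zeta_j$. This model is feasible.

Clocks $e>j$ score at least $p^\star$, because $P$ is even and concave in $z$. Clocks $e\le j$ score at least $\psi(\beta)-\mu(\tau_e/m)^2$, because $|\bar\xi_e|\le\tau_e/m$. In a settled round, each loan pair has $\bar z=0$ and scores at least $\gamma/32$. Using $\mu/n=128\gamma$ and putting $\tau_0=0$, the benchmark satisfies

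$$\Sigma\ge\Sigma_j-256\gamma\frac{\tau_j}m+\frac\gamma{32}\mathbf 1\{\text{settled}\}.\tag{11}$$

*The regret.* For every $m$, (10) and (11) bound the expected regret below by $-264\gamma$. Now let $B\le m\le M$.

- **$1\le j<n$.** Each such $j$ occurs for exactly $r$ values of $\nu$, and then $\tau_j>m/B\ge1$. Lemma 1 applies to $\zeta_j$, since the other signals are independent of it. The expected regret is at least $\gamma(1/256-276\omega)$, where $\omega=\tau_j/m+m/\tau_{j+1}$.
- **$j=n$.** Here $Y_n=0$, so the regret is at least $-256\gamma\tau_n/m$.
- **$j=0$.** Rounds with $\chi=0$ have constant utilities and hence nonnegative regret. The others have regret at least $-4\gamma\chi$. The expected regret is at least $-8\gamma m/\tau_1$.

The sum over all $\nu$ is at least

$$\gamma\Big[(n-1)\Big(\frac r{256}-1104\Big)-528\Big].$$

Since $\gamma n=\mu/128$, this is at least $cr$ once $n$ exceeds a constant $n_0$. If also $n\le\sqrt L$, there are $O(L)$ values of $\nu$. The expected regret is then at least $cr/L$.

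*Step 4: Short rounds and choice of parameters.* Consider a second stream on the same domain. Every user has $y=b_sa_1$, where the $b_s$ are independent uniform signs and $a_1=a$ in Step 2.

The learner's expected score is at most $0$, since $\psi(y)\le y$. The benchmark's is at least $\frac14\mathbb E|\bar b|\ge1/(4\sqrt{3m})$, by the second and fourth moments of $\bar b$.

Choose this stream with probability $1/2$, and otherwise the stream of Step 2 or Step 3. For $m\ge B$, at least half of the earlier lower bound is retained. For $m<B$, the expected regret is at least $c/\sqrt B-C/B^2$. This is at least $c'r/L$ for a constant $c'>0$, provided that $n_0$ and the constant $r$ of Step 2 are large enough. Here we use that $B$ is either constant or at most $8L^{1/4}$.

Let $n$ be the largest power of two not exceeding $\min\{K/4,\sqrt L\}$. If it exists and exceeds $n_0$, use Step 3. Otherwise $K$ is bounded by a constant, since $M\ge M_0$, and we use Step 2. In both cases, every learner satisfies

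$$\mathbb E\,\mathcal R(m)\ge\epsilon_0:=c\,\frac{\log\min\{K,L\}}{L}\qquad\text{for all }m\le M.\tag{12}$$

*Step 5: Admissibility.* Write $w_{\max}=u_{\min}^{-\alpha}$. In Step 3, use the coordinates $(A/\sqrt n,a)$, in which the domain has diameter less than $2$.

In $\frac1K\sum_kw_ky_k$, each of the $4n$ user types has a coefficient in $[0,w_{\max}/(4n)]$. The clocks then contribute a gradient of norm at most $w_{\max}$. The $x$-signals of the loans contribute at most $w_{\max}/2$. Their $z$-signals contribute at most $w_{\max}/4$, since $\|H\|=\sqrt n$. The total is at most $2w_{\max}$, and the same bound is immediate in Steps 2 and 4.

Rescale the domain by $D/2$. Its diameter is then at most $D$, and the aggregated utility gradients have norm at most $4\kappa w_{\max}/D\le G$.

*Step 6: One stream for all $m$.* Concatenate $Q$ independent copies of the random stream, each of length $M!$. For each $m\le M$, no round crosses from one copy to the next.

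The average regret on a copy lies in $[-\Delta,\Delta]$. By (12), its expectation is at least $\epsilon_0$ conditionally on the earlier copies and the learner's randomness. Orthogonality of martingale differences gives

$$\mathbb E\max\{\epsilon_0-\mathcal R(m),0\}\le\Delta/\sqrt Q.$$

Take $Q\ge(2M\Delta/\epsilon_0)^2$ and sum over $m\le M$. For some realization of the stream, this sum is at most $\epsilon_0/2$, with the expectation now over the learner alone. On that stream, $\mathbb E\,\mathcal R(m)\ge\epsilon_0/2$ for every $m\le M$. ∎
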